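\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{fact}[prop]{Fact}
\newtheorem{rem}[prop]{Remark}
\newtheorem{dfn}[prop]{Definition}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\MM}{\mathrm{Mastermind}}
\newcommand{\BP}{\mathrm{BlackPeg}}
\newcommand{\AW}{\mathrm{AutomatonWordle}}
\newcommand{\blank}{\square}
\newcommand{\on}{\mathsf{on}}
\DeclareMathOperator{\poly}{poly}

\title{Many-Color Mastermind Positions and\\ Wordle with an Automaton Dictionary are PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

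\maketitle

\begin{abstract}
  We study the problem of deciding whether the player of a code-breaking game can force a win within $g$ guesses. For Mastermind played from a given history of guesses and responses, with the code length and the number of colors part of the input, we prove that the problem is PSPACE-complete. This answers a question of Viglietta (2012). The same holds for the black-peg version of the game. For Wordle with a dictionary given by a deterministic finite automaton and words of arbitrary length, we prove that the problem is PSPACE-complete, and that it is $\Sigma^p_{2g-3}$-complete when $g \geq 2$ and the alphabet size $\sigma > g$ are fixed. With an explicitly listed dictionary, Wordle is W[2]-hard when parameterized by $\sigma$. The results on Wordle resolve two problems of Lokshtanov and Subercaseaux.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Wordle and in its predecessor Mastermind, a player tries to find a hidden string in a limited number of guesses. Each guess is compared with the hidden string. Wordle reports, position by position, which symbols are correct and which are misplaced. Mastermind reports only two totals:
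\begin{enumerate}
\item the number of correct symbols (black pegs),
\item the number of misplaced symbols (white pegs).
\end{enumerate}
The basic computational question about either game is whether the player can force a win.

This question has the alternating form of a two-player game: is there a guess such that, for every response, there is a next guess, and so on? Nevertheless, Rosenbaum~\cite{Rosenbaum} showed that for Wordle it is only NP-complete. An entire strategy can be written as a tree with one leaf for each possible target, and so it is a short certificate when the targets are listed in the input. That argument does not apply when the targets are described implicitly. This is always the situation in Mastermind, where the targets are the codes that fit the board. It is also the situation in Wordle when the dictionary is given by an automaton. We show that in both cases the alternation is unavoidable.

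Our main result is that deciding whether the player can win from a given Mastermind position within a given number of guesses is PSPACE-complete (Theorem~\ref{thm:mastermind}). The code length and the number of colors are part of the input, as in the question posed by Viglietta~\cite{Viglietta}. We prove the same for the game with black pegs only (Theorem~\ref{thm:black}).

The difficulty is that a Mastermind player may guess any string. A reduction can write a circuit into the history of the game, but the circuit's wires then become positions of the code, and the player can ask about sums of them. We deal with this in two steps. First we use the white pegs to force a long search for one unknown color, so that every peg spent on anything else has a price. Then we store the wires at an address that is a hash of the circuit's input, where the player cannot afford to find them. With black pegs only, we instead tie up each sensitive position with a color search of its own.

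For Wordle with an automaton dictionary we prove PSPACE-completeness, and we determine the complexity for every fixed alphabet size $\sigma$ and game length $g \geq 2$ (Theorem~\ref{thm:wordle}). The player is known to win whenever $g \geq \sigma$. For $g < \sigma$ the problem is $\Sigma^p_{2g-3}$-complete, so each guess adds two levels of the polynomial hierarchy. The same construction shows that Wordle with an explicit dictionary is W[2]-hard when parameterized by $\sigma$.

\subsection{Related Work}

Stuckman and Zhang~\cite{StuckmanZhang} proved that it is NP-complete to decide whether any code fits a Mastermind history, and Goodrich~\cite{Goodrich} proved this for black pegs only. Viglietta~\cite{Viglietta} showed that counting such codes is \#P-complete, and that deciding whether there is a second one is NP-complete, even with two colors. The latter result makes the strategy problem coNP-hard. Viglietta observed that the strategy problem is in PSPACE and asked whether it is complete~\cite[Section~5]{Viglietta}. To our knowledge the question has been open since. A separate line of work bounds the number of guesses needed from the empty board~\cite{Knuth,Chvatal,MartinssonSu}.

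Wordle was shown to be NP-hard independently by Lokshtanov and Subercaseaux~\cite{LS} and by Rosenbaum~\cite{Rosenbaum}. The former also proved W[2]-hardness in the parameter $g$, and gave a polynomial-time algorithm for each fixed $\sigma$. They asked whether the problem is fixed-parameter tractable in $\sigma$ (Open Problem~2) and how its complexity changes when the dictionary is given by an automaton (Open Problem~3). An update in~\cite{LS} describes the latter problem as covered by Rosenbaum's proof of membership in NP. That proof allows an implicit set of \emph{guesses}, but it needs an explicit list of \emph{targets}. In the model of~\cite{LS} the two sets coincide, and Theorem~\ref{thm:wordle} shows that the problem is then outside NP unless $\mathrm{NP} = \mathrm{PSPACE}$.

The closest result to our intermediate Lemma~\ref{lem:probing} is the theorem of Loff and Milovanov~\cite{LoffMilovanov} that computing the decision tree depth of a function given by a circuit is PSPACE-hard. We need a version in which the whole input is identified, and we prove it directly. We also use several known devices: sensitive blocks~\cite{Nisan}, independent adversaries for independent copies of a query problem~\cite{JKS}, selector variables for a union of linear systems~\cite{Balas}, and a blank color and complementary positions in Mastermind~\cite{StuckmanZhang,Viglietta}.

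\section{Preliminaries}
\label{sec:preliminaries}

We write $[n] = \set{1, \ldots, n}$. All of our games have a finite set $D$ of guesses and a set $W \subseteq D$ of targets. A guess $u$ against the target $w$ receives a response $\Omega_w(u)$, which in particular reveals whether $u = w$. A target is \dft{consistent} with a sequence of guesses and responses if it would have produced those responses.

\begin{dfn}
  A \dft{strategy} chooses each guess as a function of the earlier responses. It \dft{wins in $g$ guesses} if, against every target $w$, one of its first $g$ guesses is $w$. It \dft{identifies the target in $k$ guesses} if, against every target, only that target is consistent after $k$ guesses.
\end{dfn}

\begin{prop}
  \label{prop:identify}
  For $g \geq 1$, the player can win in $g$ guesses if and only if the player can identify the target in $g-1$ guesses.
\end{prop}
\begin{proof}
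  An identified target can be guessed next. Conversely, suppose two targets produce the same first $g-1$ responses. Then they receive the same first $g$ guesses, and neither target is among the first $g-1$ of these. The last guess misses at least one of them.
\end{proof}

An \dft{adversary} is a rule for choosing responses. Since the games are finite, identification in $k$ guesses is impossible exactly when some adversary always leaves two consistent targets after $k$ guesses.

\begin{dfn}
  A \dft{Mastermind position} consists of a length $N$ and a number of colors $c$, both in unary, and a \dft{history} $Q$ of guesses with responses. Here $D = [c]^N$, and $W$ is the set of codes consistent with $Q$. The entries of a guess are called \dft{pegs}. The response to $u$ against $w$ consists of
  \[
  \text{the \dft{black count}}\ \ \abs{\set{i : u_i = w_i}}
  \qquad\text{and the \dft{total count}}\ \ \sum_{\gamma \in [c]} \min(\#_\gamma u, \#_\gamma w),
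  \]
  where $\#_\gamma$ counts occurrences of $\gamma$. (The number of white pegs is their difference.) The problem $\MM$ asks, given a position and $g \geq 1$, whether the player can win in $g$ further guesses. The problem $\BP$ is the same, except that all responses consist of the black count alone.
\end{dfn}

\begin{dfn}
  A \dft{Wordle instance} consists of an alphabet $\Sigma$ of size $\sigma$, a length $d$ in unary, sets $\varnothing \neq W \subseteq D \subseteq \Sigma^d$, and a game length $g \geq 1$. The response to $u$ against $w$ colors position $i$ green if $u_i = w_i$. Otherwise it colors $i$ yellow if the number of non-green occurrences of the letter $u_i$ in $u_1 \cdots u_i$ is at most the number of its non-green occurrences in $w$, and gray if not. The problem $\AW$ asks whether the player can win in $g$ guesses, where $D$ and $W$ are given as the words of length $d$ accepted by deterministic finite automata.
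\end{dfn}

Note that the Wordle response to $u$ is determined by the green positions together with the number of times each letter of $u$ occurs in $w$.

\subsection{Formulas and Equations}

Most of our reductions start from a quantified formula
\begin{equation}
  \label{eqn:qbf}
  \Phi = \exists x_1 \forall y_1 \cdots \exists x_T \forall y_T\ \varphi,
\end{equation}
where $\varphi$ is in conjunctive normal form and no clause contains both a variable and its negation. If $\Phi$ is true, there is an \dft{existential strategy} that chooses each $x_t$ from the earlier values and makes $\varphi$ true. If $\Phi$ is false, there is a \dft{universal strategy} that chooses each $y_t$ from the earlier values and makes $\varphi$ false.

\begin{fact}[\cite{Stockmeyer,Wrathall}]
  \label{fact:qbf}
  Deciding~(\ref{eqn:qbf}) is PSPACE-complete when the $x_t$ and $y_t$ are single variables. When $T$ is fixed, the $x_t$ and $y_t$ are blocks of variables, and $y_T$ does not occur in $\varphi$, it is $\Sigma^p_{2T-1}$-complete.
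\end{fact}

We use single variables in Sections~\ref{sec:mastermind} and~\ref{sec:black}, and blocks in Section~\ref{sec:wordle}. We also need a standard encoding of circuits.

\begin{fact}
  \label{fact:circuit}
  A Boolean circuit with binary gates can be converted in polynomial time into a system of linearly many equations over linearly many $0/1$ variables, such that:
  \begin{enumerate}
  \item every equation says that a sum of distinct variables equals $1$;
  \item the variables come in pairs $v, \bar v$, and $v + \bar v = 1$ is one of the equations;
  \item every wire is a variable, and the output wire $s$ has the equation $s = 1$;
  \item every accepted input extends to exactly one solution, in which all wires have their correct values, and there are no other solutions.
  \end{enumerate}
\end{fact}
\begin{proof}
  For a gate $w = G(u,v)$, introduce variables $g_{00}, g_{01}, g_{10}, g_{11}$ and the equations
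  \[
  g_{00} + g_{01} + u = 1, \quad g_{10} + g_{11} + \bar u = 1, \quad g_{01} + g_{11} + \bar v = 1, \quad \bar w + \sum_{G(a,b) = 1} g_{ab} = 1.
  \]
  The first three make $g_{ab}$ the indicator of $(u,v) = (a,b)$, and the fourth computes $w$. Add the equations in items 2 and 3.
\end{proof}

\section{Upper Bounds}
\label{sec:upper}

We begin with the membership statements. The first lemma collects observations from~\cite{Viglietta} and~\cite{LS}.

\begin{lem}
  \label{lem:pspace}
  In Wordle the player can always win in $\sigma$ guesses. The problems $\MM$, $\BP$ and $\AW$ are in PSPACE.
\end{lem}
\begin{proof}
  In Wordle, guess a consistent target $\sigma - 1$ times. At each position, either some guess is green or $\sigma - 1$ different letters are excluded. Thus the target is identified. In Mastermind, $Nc$ guesses identify the target from black counts alone: for each position, try every color there while holding the other pegs fixed.

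  So we may assume that $g$ is polynomially bounded. A depth-first search over guesses and responses to depth $g-1$ uses polynomial space. At each leaf we enumerate the targets and check that at most one is consistent.
\end{proof}

\begin{lem}
  \label{lem:ph}
  For fixed $\sigma$ and fixed $g \geq 2$, $\AW$ is in $\Sigma^p_{2g-3}$.
\end{lem}
\begin{proof}
  Let $k = g-1$. By Proposition~\ref{prop:identify}, the player wins if and only if
  \[
  \exists u^1\, \forall r^1 \cdots \exists u^{k-1}\, \forall r^{k-1}\, \exists u^k
  \]
  no two distinct targets are consistent with $u^1, r^1, \ldots, u^{k-1}, r^{k-1}$ and give the same response to $u^k$. There are $2g-3$ quantifiers, so it suffices to test for such a pair of targets in polynomial time.

  The test can be done in nondeterministic logarithmic space. For each of the two targets, each $u^j$ and each letter, guess the number of non-green occurrences of that letter in that target. These are $2k\sigma = O(1)$ numbers. Then guess the two targets letter by letter while running the automaton for $W$ on each. With $O(1)$ further counters we can compute all responses position by position, compare them, and verify the guessed numbers at the end.
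\end{proof}

\section{PSPACE-Completeness of Mastermind}
\label{sec:mastermind}

This section is devoted to our main theorem.

\begin{thm}
  \label{thm:mastermind}
  $\MM$ is PSPACE-complete. Hardness holds for positions with $O(N^2)$ colors and at least one consistent code.
\end{thm}

The proof passes through a simpler game. A string is hidden in a known subset of $\set{0,1}^m$, and a \dft{probe} reveals one coordinate, or \dft{cell}, of the player's choice. We first show that this game is hard when the set is given by a circuit. We then pass to sets given by linear equations, and finally make Mastermind charge for probes. Let $\abs{a}$ denote the Hamming weight of a string $a$.

\subsection{A Probing Game}

\begin{lem}
  \label{lem:probing}
  From $\Phi$ we can compute in polynomial time integers $B \leq m$ and a circuit recognizing a nonempty set $S \subseteq \set{0,1}^m$ such that:
  \begin{enumerate}
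  \item if $\Phi$ is true, a hidden string of $S$ can be identified in $B$ probes;
  \item if $\Phi$ is false, there is an adversary whose answers are always consistent with some string of $S$ and, after at most $B$ probes, with two strings of $S$ of different weights.
  \end{enumerate}
\end{lem}
\begin{proof}
  Let $B = 5T+1$. For each $t \in [T]$ there are cells $p_{t,0}$, $p_{t,1}$ and $y_t$, and a set $H_t$ of $B - 2t + 1$ further cells. There is also a set $H_0$ of $B - 2T$ cells. The set $S$ consists of the following strings, in which all unmentioned cells are $0$.
  \begin{itemize}
  \item \emph{Main strings.} The cells $y_1, \ldots, y_T$ are arbitrary, and $H_0$ contains at most one $1$.
  \item \emph{Decoys for $t \in [T]$.} The cells $y_1, \ldots, y_{t-1}$ are arbitrary, $p_{t,0} = p_{t,1} = 1$, and $H_t$ contains at most one $1$.
  \item \emph{Clause strings for a clause $C$.} The cells $y_1, \ldots, y_T$ hold any assignment that satisfies no $y$-literal of $C$. We have $p_{t,e} = 1$ exactly when $x_t = e$ satisfies a literal of $C$. All cells of $H_1, \ldots, H_T$ are $1$.
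  \end{itemize}
  Membership in $S$ can be tested in polynomial time. Probing $p_{t,e}$ will correspond to setting $x_t = e$, and the decoys will force these choices to be made on time.

  Suppose $\Phi$ is true. For $t = 1, \ldots, T$, the player chooses $x_t$ by the existential strategy, probes $p_{t,x_t}$, and if the answer is $0$ probes $y_t$. If all $T$ of the $p$-cells are $0$, the string is not a decoy. It is not a clause string either, since that clause would be false under $(x,y)$. So it is a main string, and the remaining $B - 2T$ probes read $H_0$.

  If instead $p_{t,x_t} = 1$, the string is a decoy for $t$ or a clause string, and $\abs{H_t} \geq 3T+2$ probes remain. The player probes two cells of $H_t$. If both are $1$, the string is a clause string, and $3T$ more probes read all $p$-cells and $y$-cells. Otherwise it is a decoy, and reading the rest of $H_t$ identifies it.

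  Now suppose $\Phi$ is false. We may assume that no cell is probed twice. The adversary works in stages $t = 1, \ldots, T$. In stage $t$ it has chosen $x_s$ and $y_s$ for $s < t$, and it answers probes of these $y_s$ accordingly. If $p_{t,e}$ is probed, it answers $0$, sets $x_t = e$, chooses $y_t$ by the universal strategy, and ends the stage. Any other probe is \emph{irregular}.

  At the first irregular probe, or else at the end of stage $T$, the adversary commits to a string $a \in S$. It uses $a$ for all further answers, including the answer to the irregular probe. Let $a^0$ be the main string that has the $y$-values chosen so far and is $0$ elsewhere. In each case below we specify $a$ and a family of disjoint \emph{blocks} of cells.
  \begin{enumerate}[label=(\alph*)]
  \item \emph{An irregular probe in stage $t$ lies in $H_t$.} Take $a = a^0$. The blocks are the single cells $y_1, \ldots, y_T$, the single cells of $H_0$, and the pairs $\set{p_{s,0}, p_{s,1}}$ for $s \geq t$.
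  \item \emph{An irregular probe in stage $t$ lies outside $H_t$.} Take the decoy $a$ obtained from $a^0$ by setting $p_{t,0} = p_{t,1} = 1$. The blocks are the single cells $y_1, \ldots, y_{t-1}$, the single cells of $H_t$, and the pair $\set{p_{t,0}, p_{t,1}}$.
  \item \emph{Stage $t = T$ ends.} Take $a = a^0$, and let $C$ be a clause falsified by $(x,y)$. The blocks are the single cells $y_1, \ldots, y_T$, the single cells of $H_0$, and the set of cells on which $a$ differs from the clause string for $C$ with the same $y$.
  \end{enumerate}
  In every case $a$ agrees with the earlier answers, and there are $B - t + 1$ blocks. Flipping any one block gives another string of $S$, whose weight is different because $a$ is constant on the block. Moreover, $t$ probes have fallen outside all blocks. In (a) and (b) these are the $t-1$ earlier probes of $p$-cells and the irregular probe. In (c) they are the $T$ probes of $p$-cells. Hence after $B$ probes some block is untouched, and flipping it gives a second consistent string. The adversary commits within $2T < B$ probes, so this covers every sequence of $B$ probes, and therefore every shorter sequence.
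\end{proof}

\subsection{Hiding the Circuit}

Applying Fact~\ref{fact:circuit} directly to $S$ would let the player probe the wires of the circuit. The next lemma makes those probes useless. It also turns two surviving strings into exponentially many.

\begin{lem}
  \label{lem:hiding}
  Given $\Phi$ and an integer $\ell \geq 4B(B+1)$, we can compute in time $\poly(\abs{\Phi}, \ell)$ a system of linear equations with coefficients in $\set{-1,0,1}$ and nonempty solution set $X \subseteq \set{0,1}^n$, and an integer $K \leq n$, such that:
  \begin{enumerate}
  \item if $\Phi$ is true, a hidden string of $X$ can be identified in $K$ probes;
  \item if $\Phi$ is false, there is an adversary that leaves at least $2^\ell$ strings of $X$ consistent after any $K$ or fewer probes.
  \end{enumerate}
\end{lem}
\begin{proof}
  Let $L = 2\ell(B+1)$ and $K = LB$. For $a = (a^1, \ldots, a^L) \in S^L$ define
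  \[
  h(a) = \sum_{j=1}^{L} (Lm + j) \abs{a^j} \ \in\ \set{0, 1, \ldots, 2L^2m^2}.
  \]
  For each $\rho$ in this range, apply Fact~\ref{fact:circuit}, with fresh variables, to a circuit testing whether $a \in S^L$ and $h(a) = \rho$. Replace the right-hand side $1$ of each of these equations by a new variable $s_\rho$. We call $s_\rho$ and the variables of this subsystem \emph{private to $\rho$}. Add the equation $\sum_\rho s_\rho = 1$. Finally, for each of the $Lm$ input cells, add a \emph{public} variable and equate it to the sum over $\rho$ of the corresponding private input variables.

  If $s_\rho = 0$, the equations $v + \bar v = s_\rho$ force all variables private to $\rho$ to vanish. It follows that the solutions correspond bijectively to the tuples $a \in S^L$. In the solution for $a$, the public variables spell out $a$, and every variable private to an index $\rho \neq h(a)$ is $0$. Also $n \geq Lm \geq K$.

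  If $\Phi$ is true, the player identifies each $a^j$ with $B$ public probes.

  If $\Phi$ is false, the adversary answers public probes by running $L$ independent copies of the adversary of Lemma~\ref{lem:probing}. It answers every private probe with $0$. After at most $K$ probes, at most $K/(B+1) = L - 2\ell$ copies have received more than $B$ probes. Select $2\ell$ of the other copies, and in each selected copy $j$ take two consistent strings whose weights differ by some $\delta_j \in [m]$. Fix a consistent string in every unselected copy.

  Make any of the $2^\ell$ possible choices in the first $\ell$ selected copies. As the choices in the last $\ell$ selected copies vary, $h$ ranges over a translate of the subset sums of the $\ell$ numbers $(Lm+j)\delta_j$. These numbers are distinct: $(Lm+j)\delta$ lies in the interval $(Lm\delta, Lm(\delta+1)]$, so it determines $\delta$ and then $j$.

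  Any $\ell$ distinct positive numbers have at least $\ell(\ell+1)/2$ distinct subset sums. Indeed, list the numbers in increasing order, then the largest plus each of the others, then the two largest plus each of the others, and so on. This list is strictly increasing. Since
  \[
  \ell(\ell+1)/2 > 2\ell B(B+1) = K,
  \]
  some choice gives a value $h(a)$ none of whose private variables has been probed. The solution for this $a$ is consistent with every answer. We obtain such a solution for each of the $2^\ell$ initial choices.
\end{proof}

\subsection{Charging for Probes}

\begin{proof}[Proof of Theorem~\ref{thm:mastermind}]
  By Lemma~\ref{lem:pspace}, only hardness remains. Apply Lemma~\ref{lem:hiding} with $\ell = \max(\abs{\Phi}, 4B(B+1), \ell_0)$, and put $N = 2n+1$ and $J = \lceil \log_2 N \rceil$. Since $N \leq \ell^{O(1)}$, a sufficiently large absolute constant $\ell_0$ ensures that
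  \begin{equation}
    \label{eqn:gap}
    2^\ell > (N+1)^{2J}.
  \end{equation}

  The colors are $0$, $1$, a blank $\blank$, and a set $\Gamma$ of \emph{spare} colors whose size is fixed below. Writing $\bar a$ for the bitwise complement of $a$, we want the set of targets to be
  \[
  W = \set{(a, \bar a, \gamma) : a \in X,\ \gamma \in \Gamma}.
  \]
  The history consists of the following guesses, in which all unmentioned pegs are $\blank$.
  \begin{itemize}
  \item The all-$\blank$ guess has black count $0$.
  \item For $b \in \set{0,1}$, the all-$b$ guess has black count $n$, and the guess with $b$ in the last position has black count $0$.
  \item For $i \in [n]$, the guess with $1$ in positions $i$ and $n+i$ has black count $1$.
  \item For each equation $\sum_{i \in I} a_i - \sum_{i \in I'} a_i = b$, the guess with $1$ on $I$ and $0$ on $I'$ has black count $b + \abs{I'}$.
  \end{itemize}
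  These black counts define exactly $W$. Against $(a, \bar a, \gamma)$, any guess $u$ has total count
  \begin{equation}
    \label{eqn:total}
    \min(\#_0 u, n) + \min(\#_1 u, n) + \min(\#_\gamma u, 1).
  \end{equation}
  The guesses in the history use no spare color, so their total counts are constant on $W$. We record these constants in the history.

  Define $F(0) = 1$ and $F(j) = 1 + \min(N-1, F(j-1)) + F(j-1)$.
  \begin{description}
  \item[Claim.] Suppose $a$ is known and there are $s$ candidates for $\gamma$. Then the target can be identified in $j$ guesses if and only if $s \leq F(j)$.
  \item[Proof of Claim.] A guess divides the candidates into three classes according to the response. The first contains at most the color of the last peg. The second consists of the other candidates occurring in the guess, of which there are at most $N-1$. The third contains the rest. Every division with these size limits is realized by some guess. The claim follows by induction on $j$.
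  \end{description}
  By induction $F(j) \geq \min(2^j, N)$. Hence $F(J) \geq N$, and $F(j+1) = F(j) + N$ for $j \geq J$. We set
  \[
  k = K + 2N + J, \qquad g = k+1, \qquad \abs{\Gamma} = F(k) - K = F(J) + (k-J)N - K.
  \]
  There are $O(N^2)$ colors, and the construction takes polynomial time. By Proposition~\ref{prop:identify}, it remains to show that the target can be identified in $k$ guesses if and only if $\Phi$ is true.

  Suppose $\Phi$ is true. In each of the first $K$ guesses, the player puts a $1$ on the next cell requested by the strategy of Lemma~\ref{lem:hiding}, and fills the other positions with $N-1$ new spare colors. By~(\ref{eqn:total}), the player sees whether $\gamma$ is among them. If it ever is, at least $2N$ guesses remain, which is enough to test those $N-1$ colors and read the $n$ bits of $a$ one at a time. If it never is, each black count is the value of the probed cell, so $a$ is known after $K$ guesses. The number of candidates for $\gamma$ is then
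  \[
  \abs{\Gamma} - K(N-1) = F(k) - KN = F(k-K),
  \]
  and the claim completes the identification.

  Suppose $\Phi$ is false. Regard each peg of color $0$ or $1$ in position $i$ or $n+i$, for $i \in [n]$, as a probe of $a_i$. During the first $k-J$ guesses, the adversary responds as if $\gamma$ had not been played. This is possible because $\abs{\Gamma} - (k-J)N = F(J) - K > 0$. It computes black counts from the answers that the adversary of Lemma~\ref{lem:hiding} gives to the probes. If a guess would bring the total number of probes above $K$, it instead fixes some $a \in X$ consistent with the earlier answers and uses that $a$ from then on.

  Consider the moment when $J$ guesses remain. If more than $K$ probes were made, fewer than $(k-J)N - K$ spare colors have been played. Then more than $F(J)$ candidates for $\gamma$ remain with the fixed $a$, and by the claim the player fails. If at most $K$ probes were made, at least $2^\ell$ targets remain. The last $J$ guesses have at most $(N+1)^{2J}$ sequences of responses, so by~(\ref{eqn:gap}) the player fails again.
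\end{proof}

\section{Black Pegs Only}
\label{sec:black}

Without white pegs, a spare color can be tested only at the position where it might occur, so the preceding proof no longer charges for probes. We give a separate reduction.

\begin{thm}
  \label{thm:black}
  $\BP$ is PSPACE-complete. For every fixed $\eta > 0$, hardness holds for positions with at most $N^\eta$ colors and at least one consistent code.
\end{thm}

The code will have a small \emph{visible} part, which encodes $\Phi$, and a large \emph{hidden} part, which stores a circuit computation. One hidden position will hold an unknown spare color. The player will have to spend every hidden peg searching for that color until the game on the visible part is over.

\subsection{The Visible Part}

There are $7T$ visible positions: for each $t \in [T]$, a position $P_t$ and a set $A_t$ of six positions. The \dft{named colors} are
\[
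0,\ 1,\ \blank, \qquad \alpha_0,\ \alpha_1, \qquad \beta_1, \ldots, \beta_T, \qquad \varepsilon_1, \ldots, \varepsilon_{T+1},
\]
together with $7T(T+1)+1$ \emph{background} colors. For $t \in [T]$, define the set of $T+1$ colors
\[
\Delta_t = \set{\beta_1, \ldots, \beta_{t-1}} \cup \set{\alpha_0, \alpha_1} \cup \set{\varepsilon_{t+2}, \ldots, \varepsilon_{T+1}}.
\]

A \dft{scenario} is a triple $(y, \nu, \mu)$. The vector $y$ of length $T$ is either \emph{full}, meaning $y \in \set{0,1}^T$, or \emph{stopped at $t$}, meaning $y \in \set{0,1}^{t-1} \times \set{2} \times \set{0}^{T-t}$. The color $\nu$ is a background color. The visible word of the scenario has $1$ on the first $3y_t$ positions of each $A_t$ and $\nu$ elsewhere, except as modified by $\mu$. Either $\mu$ is absent, and the scenario has \dft{type} $0$, or $\mu$ is one of the following \emph{marks}, and the scenario has type $1$.
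\begin{itemize}
\item If $y$ is full, $\mu$ may recolor one position $P_t$ with one of $\beta_1, \ldots, \beta_T$.
\item If $y$ is full and satisfies no $y$-literal of a clause $C$, then $\mu$ may be the mark of $C$. This recolors $P_t$ with $\alpha_e$ for every $t$ and $e$ such that $x_t = e$ satisfies a literal of $C$.
\item If $y$ is stopped at $t$, then $\mu$ may recolor $P_t$ with one color of $\Delta_t$, or it may recolor one position of $A_{t+1} \cup \cdots \cup A_T$ with one of $\varepsilon_1, \ldots, \varepsilon_{T+1}$.
\end{itemize}
Marks overwrite only the background. We put $y_{T+1} = 0$.

\begin{lem}
  \label{lem:visible}
  Consider $T+1$ rounds of black-peg guesses against the visible word of an unknown scenario.
  \begin{enumerate}
  \item If $\Phi$ is true, the player can choose guess $j$ as a function of $y_1, \ldots, y_{j-1}$ so that its black count is $3y_j$ or $3y_j + 1$. The second value occurs in some round if and only if the scenario has type $1$.
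  \item If $\Phi$ is false, an adversary can keep scenarios of both types consistent through all $T+1$ rounds.
  \end{enumerate}
\end{lem}
\begin{proof}
  Suppose $\Phi$ is true. If none of $y_1, \ldots, y_{j-1}$ is $2$, guess $j$ is as follows, with $x_j$ given by the existential strategy when $j \leq T$:
  \[
  \text{on } A_t:\ \begin{cases} \varepsilon_j & \text{if } j < t\\ 1 & \text{if } j = t\\ \blank & \text{if } j > t,\end{cases}
  \qquad\qquad
  \text{on } P_t:\ \begin{cases} \beta_j & \text{if } j < t\\ \alpha_{x_t} & \text{if } j = t\\ \beta_{j-1} & \text{if } j > t.\end{cases}
  \]
  If $y_t = 2$ for some $t < j$, guess $j$ has $\varepsilon_j$ on $A_{t+1} \cup \cdots \cup A_T$, a color of $\Delta_t$ not yet tried at $P_t$ on $P_t$, and $\blank$ elsewhere.

  No background color is played, so the black count is $3y_j$ plus the number of recolored positions that are matched. This number is at most one, since a clause mark uses only $\alpha$-colors and a guess contains at most one of them. Every mark other than a clause mark is matched in some round, because all of its possible colors are tried at its position. The mark of $C$ is also matched: $(x,y)$ satisfies $C$ and $y$ satisfies no literal of $C$, so some $x_t$ does.

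  Suppose $\Phi$ is false. The adversary never reports a match of the background or of a mark. Some background color $\nu$ is never played, so it suffices to find a vector $y$ that explains the responses and a mark for $y$ that is never matched.

  Call round $j \leq T$ \emph{regular} if
  \begin{enumerate}[label=(\roman*)]
  \item for every $t \geq j$, the peg on $P_t$ is a color of $\Delta_t$ not tried there before, and
  \item every peg on $A_{j+1} \cup \cdots \cup A_T$ is an $\varepsilon$-color not tried at its position before.
  \end{enumerate}
  While the rounds are regular, the adversary acts as follows in round $j$. It chooses $x_j$ so that $\alpha_{x_j}$ has been tried at $P_j$ by this round, or arbitrarily if neither $\alpha$-color has. It then chooses $y_j$ by the universal strategy and responds accordingly. By (ii), this response does not depend on $y_{j+1}, \ldots, y_T$.

  Suppose round $j$ is the first irregular round. If (i) fails at $P_t$, the adversary extends $y_1, \ldots, y_{j-1}$ to a vector stopped at $t$. Otherwise it extends them to the vector stopped at $j$. It uses this vector in round $j$ and afterwards. There are $T+1$ marks at the offending position, and round $j$ tests no new one. So one of them is never matched.

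  Suppose instead that all $T$ rounds are regular. The adversary uses the full vector $y$ in the last round too. If some $\beta_i$ is never tried at some $P_t$, that mark is never matched. Otherwise each $P_t$ receives at most one peg that is not a $\beta$-color. By (i), its first $t$ pegs are distinct colors of $\Delta_t$, which contains only $t-1$ of the $\beta$-colors. So the exceptional peg is played by round $t$, and therefore $\alpha_{1-x_t}$ is never tried at $P_t$. The mark of a clause falsified by $(x,y)$ can place only $\alpha_{1-x_t}$ on $P_t$, so it is never matched.
\end{proof}

\subsection{The Hidden Part}

Let $k = T+3$, and add $k+1$ \emph{spare} colors. Let $M$ be a power of two, polynomially bounded in $\abs{\Phi}$ and large enough for the requirements below. A \dft{state} is a scenario $(y, \nu, \mu)$ together with a label $\lambda \in [M^5]$. We require that there be at most $M$ pairs $(\nu, \mu)$, and we encode $(\nu, \mu, \lambda)$ as two digits $d_1, d_2 \in \set{0, \ldots, M^3 - 1}$.

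The hidden positions form two \emph{sides}, numbered $0$ and $1$. Each side has two \emph{counters} of $3M^3$ positions each, and a \emph{workspace} consisting of two $M^2 \times M^2$ arrays. The code length is $N = 7T + 12M^3 + 4M^4$, and we require $M^5 > N+1$. The \dft{hole} of a state of type $f$ is the position on side $1-f$ whose number is $\lambda$ modulo the size of a side. As $\lambda$ varies, the hole ranges over that entire side.

The codes of a state of type $f$ are formed as follows.
\begin{enumerate}
\item The visible positions hold the visible word of the scenario.
\item On both sides, counter $j$ holds $3d_j$ ones followed by zeros.
\item Both arrays of workspace $f$ hold the solution of the system $E_f$, defined next, that corresponds to the state. Workspace $1-f$ holds zeros.
\item The hole is overwritten with any one of the $k+1$ spare colors.
\end{enumerate}
Call a row or a column of an array a \emph{line}. The system $E_f$ comes from applying Fact~\ref{fact:circuit} to a circuit that accepts one binary encoding of each state of type $f$, and nothing else. The circuit has output wire $s_f$ and also computes the following wires:
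\begin{itemize}
\item for each position $i$ outside the workspaces and each named color $\gamma \neq \blank$, a wire $v^f_{i,\gamma}$ saying whether steps 1, 2 and 4 leave $\gamma$ at $i$;
\item for each line $\Lambda$ of workspace $1-f$, a wire $v^f_\Lambda$ saying whether the hole lies in $\Lambda$.
\end{itemize}
There are $M^3 \poly(\abs{\Phi})$ such wires, and each needs $\poly(\abs{\Phi}, \log M)$ gates. So for a sufficiently large polynomial $M$, the system $E_f$ has at most $M^4$ variables. We pad it to exactly $M^4$ with pairs satisfying $v = 1$ and $v + \bar v = 1$, and assign each variable the same location in both arrays of workspace $f$. Distinct states have distinct codes, because the workspace contains the encoding of the state.

\begin{lem}
  \label{lem:history}
  We can compute in polynomial time a black-peg history whose consistent codes are exactly the codes of states.
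\end{lem}
\begin{proof}
  The all-$\blank$ guess with black count $0$ excludes the blank. Write $[i \mapsto \gamma]$ for the indicator that position $i$ has color $\gamma$. By filling the rest of a guess with blanks, we can prescribe the value of any sum of such indicators at distinct positions. For a variable $v$ of $E_f$, let $v$ also denote the indicator that its position in the first array has color $1$, and let $v'$ denote the same for the second array. We impose the following conditions, for both $f = 0$ and $f = 1$.
  \begin{enumerate}[label=(\alph*)]
  \item Every equation of $E_f$ holds after $s_{1-f}$ is added to its left-hand side.
  \item $v' + \bar v + s_{1-f} = 1$ for every variable $v$ of $E_f$.
  \item $[i \mapsto \gamma] + \bar v^0_{i,\gamma} + \bar v^1_{i,\gamma} = 1$ for every $i$ outside the workspaces and every named $\gamma \neq \blank$.
  \item $[i \mapsto \gamma] = 0$ for every workspace position $i$ and every named $\gamma \notin \set{0,1}$.
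  \item For every line $\Lambda$ of workspace $f$, with $\Lambda'$ the corresponding line of the other array,
    \[
    \sum_{i \in \Lambda} [i \mapsto 0] + \sum_{i \in \Lambda'} [i \mapsto 1] + v^{1-f}_\Lambda = M^2.
    \]
  \end{enumerate}
  The codes of states satisfy these conditions. Conversely, consider any code that satisfies them. Condition (a) includes $s_0 + s_1 = 1$; say $s_f = 1$. By (a) and (b), workspace $1-f$ contains no $1$, and the ones in each array of workspace $f$ describe the solution of $E_f$ for the same state of type $f$. By (c), each position outside the workspaces has the named color prescribed by this state, or a spare color if it is the hole.

  By (b), corresponding lines contain equally many ones. Hence (d) and (e) say that the number of spare pegs in a line equals the indicator of its wire in the other workspace. Thus workspace $f$ has no spare peg. In workspace $1-f$, a line has one spare peg if it contains the hole and none otherwise. So this workspace has a spare peg at the hole, if the hole lies in it, and nowhere else. The code is therefore a code of the state.
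\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:black}]
  Membership is Lemma~\ref{lem:pspace}. For hardness, use the history of Lemma~\ref{lem:history} and $g = k+1$. There are $O(T^2)$ colors, which is at most $N^\eta$ when $M$ is a sufficiently large polynomial. We show that the target can be identified in $k = T+3$ guesses if and only if $\Phi$ is true.

  Suppose $\Phi$ is true, and let $f$ be the type of the target. In round $j \leq T+1$, the player follows Lemma~\ref{lem:visible} on the visible positions and puts the $j$th spare color on all hidden positions. The hole adds at most one to the black count, so the count lies in $\set{3y_j, 3y_j+1, 3y_j+2}$ and reveals $y_j$. Let $f' = 1$ if one of these counts is not divisible by $3$, and $f' = 0$ otherwise. Then either $f' = f$, or else $f = 0$, $f' = 1$ and the hole has already been matched.

  In round $T+1+j$, for $j = 1, 2$, the player puts $1$ on counter $j$ of side $f'$, the next spare color on all of side $1-f'$, and $\blank$ elsewhere. The black count is within one of $3d_j$, so it reveals $d_j$. The player now knows the state, and hence the entire code except for the color of the hole. Subtracting the known contributions from the responses shows in which round, if any, the hole was matched. If it was never matched, then $f' = f$, so $k$ of the $k+1$ spare colors were tried there. In either case its color is determined.

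  Suppose $\Phi$ is false. Call a guess \emph{cautious} if it puts on every hidden position a spare color not tried there before. For the first $T+1$ rounds, and as long as the guesses are cautious, the adversary responds as in Lemma~\ref{lem:visible} and counts no hidden match. Scenarios of both types remain consistent, each with every label and every color not yet tried at the resulting hole. In particular, every hidden position can still be the hole.

  Suppose one of the first $T+2$ guesses is not cautious, and the first such guess fails at position $i$. Before responding to it, the adversary fixes a consistent state with hole $i$. From then on it responds according to this state and never counts the hole as matched. At most $k-1$ spare colors are tried at $i$ in all $k$ rounds, so two codes remain.

  If the first $T+2$ guesses are all cautious, the adversary answers guess $T+2$ according to any one consistent scenario, again with no hidden match. All $M^5$ labels remain possible. The last guess has at most $N+1 < M^5$ responses, so it cannot identify the target.
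\end{proof}

\section{The Complexity of Wordle}
\label{sec:wordle}

We now return to Wordle.

\begin{thm}
  \label{thm:wordle}
  The following statements hold, and they remain true for instances with $D = W$.
  \begin{enumerate}
  \item $\AW$ is PSPACE-complete.
  \item For all fixed $\sigma > g \geq 2$, $\AW$ with $\sigma$ letters and game length $g$ is $\Sigma^p_{2g-3}$-complete.
  \item When $D$ and $W$ are listed explicitly, deciding whether the player can win in $g$ guesses is W[2]-hard parameterized by $\sigma$.
  \end{enumerate}
\end{thm}

All three statements follow from one simulation. It uses $g+1$ letters, which by Lemma~\ref{lem:pspace} is the fewest with which the player can lose.

\begin{dfn}
  A \dft{scheduled game} consists of integers $T, m \geq 1$, finite nonempty sets $E$ of options and $O$ of observations, and a nonempty set $Z$ of \dft{tables} $z \colon [T] \times [m] \times E \to O$. A table is hidden. In round $t = 1, \ldots, T$, the player chooses $\mathbf{e} \in E^m$ and sees $z(t,i,e_i)$ for all $i \in [m]$. The player wins if the table is identified after round $T$.
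\end{dfn}

Given a scheduled game, we build a dictionary over the $T+2$ letters $\star, 0, 1, \ldots, T$. Let $R = \set{0, \ldots, 2T+1}$ be a set of \emph{keys}. The \emph{letter of} a key is its residue modulo $T+1$, so each letter other than $\star$ belongs to two keys. A word has one special position $\infty$ and the positions
\[
(t, i, e;\ \kappa, o, \kappa') \in [T] \times [m] \times E \times R \times O \times R.
\]
We call $t$ the \emph{level} of such a position. The dictionary $D = W$ contains two kinds of words.
\begin{itemize}
\item For $z \in Z$ and keys $\boldsymbol{\kappa} = (\kappa_1, \ldots, \kappa_T)$, with $\kappa_0 = 0$, the \emph{table word} $w(z, \boldsymbol{\kappa})$ has $\star$ at
  \[
  (t, i, e;\ \kappa_{t-1}, z(t,i,e), \kappa_t) \qquad \text{for all } t, i, e.
  \]
  All other positions hold its \emph{background}, the letter of $\kappa_T$.
\item For $t \in [T]$, $\kappa \in R$ and $\mathbf{e} \in E^m$, the \emph{question word} $q(t, \kappa, \mathbf{e})$ has $\star$ at $(t, i, e_i;\ \kappa, o, \kappa')$ for all $i$, $o$ and $\kappa'$. All other positions hold its background, the letter $0$.
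\end{itemize}
Distinct pairs $(z, \boldsymbol{\kappa})$ give distinct table words, and all table words have the same number of stars.

\begin{lem}
  \label{lem:simulation}
  The player can identify a target from this dictionary in $T$ guesses if and only if the player wins the scheduled game.
\end{lem}
\begin{proof}
  Suppose the player wins the scheduled game. In round $t$ the player guesses $q(t, \kappa_{t-1}, \mathbf{e})$, where $\mathbf{e}$ is the move of the winning strategy. If position $\infty$ is green in round $1$, then the guess and the target both use only $\star$ and $0$, and the green positions determine the target. Otherwise the target is a table word with nonzero background. The green positions in round $t$ then reveal $\kappa_t$ and all of the values $z(t,i,e_i)$. After $T$ rounds, both $z$ and $\boldsymbol{\kappa}$ are known.

  Conversely, suppose the scheduled game has an adversary $\mathcal{A}$ that always leaves two tables. We describe an adversary for Wordle. After $j$ guesses it holds a level $p \leq j$, fixed keys $\kappa_0, \ldots, \kappa_p$, a nonempty set $Z' \subseteq Z$, and for each $t > p$ a set $L_t$ of at least $T+1-j$ letters. Its \emph{candidates} are the table words that have a table in $Z'$, agree with the fixed keys, and have the letter of $\kappa_t$ in $L_t$ for all $t > p$. It maintains two properties:
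  \begin{itemize}
  \item all candidates are consistent;
  \item if $p = j$, then $Z'$ is the set of tables left by $\mathcal{A}$ after $p$ rounds of some play, and if $p < j$, then $\abs{Z'} = 1$.
  \end{itemize}
  Initially $p = 0$, $Z' = Z$ and $L_t = \set{0, \ldots, T}$. Let $u$ be guess $j+1$, where $j < T$. The adversary first removes the background of $u$ from $L_T$. Then there are three cases.
  \begin{enumerate}[label=(\alph*)]
  \item \emph{$u = q(p+1, \kappa_p, \mathbf{e})$.} If $p = j$, pass $\mathbf{e}$ to $\mathcal{A}$ and restrict $Z'$ according to its answer. Whether or not $p = j$, fix a key $\kappa_{p+1}$ whose letter is in $L_{p+1}$, and increase $p$ by one.
  \item \emph{$u = q(t, \kappa, \mathbf{e})$ is any other question word.} Shrink $Z'$ to a single table. If $t \geq p+2$, remove the letter of $\kappa$ from $L_{t-1}$.
  \item \emph{$u = w(z', \boldsymbol{\kappa}')$.} Shrink $Z'$ to a single table. For $p < t < T$, remove the letter of $\kappa'_t$ from $L_t$.
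  \end{enumerate}
  Each $L_t$ loses at most one letter, so it stays nonempty. In case (a), all remaining candidates share the same stars with $u$. In cases (b) and (c), no remaining candidate shares a star with $u$ at a level above $p$, and all candidates have identical stars at the other levels. In every case, no remaining candidate contains the background of $u$. So the candidates have the same green positions and the same number of occurrences of each letter of $u$. They therefore give the same response, and the adversary returns it.

  After $T$ guesses, either $p = T$ and $Z'$ contains two tables, or $p < T$ and at least two values of $\kappa_T$ remain. Either way two targets are consistent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wordle}]
  The upper bounds are Lemmas~\ref{lem:pspace} and~\ref{lem:ph}. By Lemma~\ref{lem:simulation} and Proposition~\ref{prop:identify}, a scheduled game with $T$ rounds is equivalent to a Wordle instance with $D = W$, $g = T+1$ and $T+2$ letters.

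  For items 1 and 2, take $\Phi$ as in~(\ref{eqn:qbf}), padded so that every block has $m$ variables $x_{t,i}$ or $y_{t,i}$. Let the clauses be $C_1, \ldots, C_s$, and let $E = \set{0,1}$. There is one table for each triple $(x,y,j)$ such that $j = 0$ or $(x,y)$ falsifies $C_j$, namely
  \[
  z(t,i,e) = \begin{cases} (y_{t,i}, \on) & \text{if } e = x_{t,i}\\ (y_{t,i}, j) & \text{otherwise,}\end{cases}
  \]
  where $\on$ is a new symbol. Distinct triples give distinct tables. Whatever the player chooses in round $t$, the observations reveal $x_t$ and $y_t$. They also reveal $j$ if $\mathbf{e} \neq x_t$.

  If $\Phi$ is true, the player chooses $\mathbf{e}$ in each round by the existential strategy. Either $j$ is revealed, or $x$ agrees with all of these choices. In the latter case $(x,y)$ satisfies $\varphi$, so $j = 0$. If $\Phi$ is false, the adversary sets $x_t = \mathbf{e}$ and chooses $y_t$ by the universal strategy. At the end, $(x,y,0)$ and $(x,y,j)$ are both consistent for a falsified clause $C_j$. Thus the player wins the scheduled game exactly when $\Phi$ is true.

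  It remains to construct the automaton. Put $\infty$ first and order the other positions lexicographically. Call the positions with a common $(t,i,e)$ a \emph{segment}. A word is a table word if and only if:
  \begin{itemize}
  \item position $\infty$ holds a letter other than $\star$, and every position holds that letter or $\star$;
  \item each segment contains exactly one star;
  \item all stars of a level have the same pair of keys, the first key of each level is the second key of the previous level (or $0$ for level $1$), and the letter of the second key of level $T$ is the letter at $\infty$;
  \item for each $(t,i)$, the stars of segments $(t,i,0)$ and $(t,i,1)$ carry observations $(b, \on)$ and $(b, j)$ in some order, with the same $j$ for all $(t,i)$;
  \item if $j \neq 0$, none of the values $x_{t,i}$ and $y_{t,i}$ encoded by these observations satisfies a literal of $C_j$.
  \end{itemize}
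  These conditions can be checked deterministically in one pass while storing a constant number of positions, letters, keys and observations. The same is true of question words. There we check that the background is $0$, that all stars lie on one level $t$, and that for each $i$ exactly one segment $(t,i,e)$ has stars, namely at all of its positions whose first key is a common value $\kappa$. The product of the two automata accepts the dictionary and can be built in polynomial time. Items 1 and 2 now follow from Fact~\ref{fact:qbf}, since $2T - 1 = 2g-3$. If $\sigma > g+1$, we add unused letters.

  For item 3 we reduce from Set Cover, which is W[2]-hard when parameterized by the number $T$ of sets to be chosen~\cite{DowneyFellows}. Let $E$ be a family of sets with union $U$, and take $m = 1$ and $O = U \cup \set{\bot}$. One table is constantly $\bot$. For each $a \in U$ there is a table whose value at $(t,1,e)$ is $a$ if $a \in e$, and $\bot$ otherwise. Any observation other than $\bot$ identifies the table. A play in which every observation is $\bot$ identifies the table exactly when the chosen sets cover $U$. So the player wins if and only if $U$ has a cover by at most $T$ sets.

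  The dictionary has at most $(\abs{U}+1)(2T+2)^T + T(2T+2)\abs{E}$ words of polynomial length, and $\sigma = T+2$. Listing it is therefore a parameterized reduction.
\end{proof}

\begin{rem}
  With the usual $26$ letters and six guesses, but words of arbitrary length, $\AW$ is $\Sigma^p_9$-complete. If $\sigma \geq 3$ is fixed and $g$ is part of the input, the hardest case is $g = \sigma - 1$, and the problem is $\Sigma^p_{2\sigma-5}$-complete. In particular, the polynomial-time algorithm of~\cite{LS} for fixed alphabets does not extend to automaton dictionaries over three letters unless $\mathrm{P} = \mathrm{NP}$.
\end{rem}

\section{Conclusion and Questions}
\label{sec:conclusion}

Unless $\mathrm{NP} = \mathrm{PSPACE}$, the short certificates that exist for listed targets have no counterpart for Mastermind positions or for automaton dictionaries. Our reductions leave the following questions open.

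\begin{enumerate}
\item Is $\MM$ PSPACE-complete for a fixed number of colors? Both of our proofs rely on long searches for a color, so they need the number of colors to grow.
\item How hard is it to approximate the number of guesses needed from a Mastermind position? Our reductions establish a gap of only one guess.
\item Does $\AW$ remain PSPACE-complete when every string is an allowed guess, that is, when $D = \Sigma^d$?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Balas}
E.~Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Applied Mathematics}, 89:3--44, 1998.

\bibitem{Chvatal}
V.~Chv\'atal. Mastermind. \emph{Combinatorica}, 3:325--329, 1983.

\bibitem{DowneyFellows}
R.~G. Downey and M.~R. Fellows. \emph{Parameterized Complexity}. Springer, 1999.

\bibitem{Goodrich}
M.~T. Goodrich. On the algorithmic complexity of the Mastermind game with black-peg results. \emph{Information Processing Letters}, 109:675--678, 2009.

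\bibitem{JKS}
R.~Jain, H.~Klauck, and M.~Santha. Optimal direct sum results for deterministic and randomized decision tree complexity. \emph{Information Processing Letters}, 110:893--897, 2010.

\bibitem{Knuth}
D.~E. Knuth. The computer as Master Mind. \emph{Journal of Recreational Mathematics}, 9:1--6, 1976--77.

\bibitem{LoffMilovanov}
B.~Loff and A.~Milovanov. The hardness of decision tree complexity. In \emph{STACS 2025}, LIPIcs 327, pages 66:1--66:13, 2025.

\bibitem{LS}
D.~Lokshtanov and B.~Subercaseaux. Wordle is NP-hard. In \emph{FUN 2022}, LIPIcs 226, pages 19:1--19:8, 2022. Open problems are cited from arXiv:2203.16713, version of May 2022.

\bibitem{MartinssonSu}
A.~Martinsson and P.~Su. Mastermind with a linear number of queries. \emph{Combinatorics, Probability and Computing}, 33:143--156, 2024.

\bibitem{Nisan}
N.~Nisan. CREW PRAMs and decision trees. \emph{SIAM Journal on Computing}, 20:999--1007, 1991.

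\bibitem{Rosenbaum}
W.~Rosenbaum. Finding a winning strategy for Wordle is NP-complete. arXiv:2204.04104, 2022.

\bibitem{Stockmeyer}
L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3:1--22, 1976.

\bibitem{StuckmanZhang}
J.~Stuckman and G.-Q. Zhang. Mastermind is NP-complete. \emph{INFOCOMP Journal of Computer Science}, 5:25--28, 2006. arXiv:cs/0512049.

\bibitem{Viglietta}
G.~Viglietta. Hardness of Mastermind. In \emph{Fun with Algorithms (FUN 2012)}, pages 368--378. Springer, 2012. arXiv:1111.6922.

\bibitem{Wrathall}
C.~Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3:23--33, 1976.

\end{thebibliography}

\end{document}
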